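# ENUMERATION IN ARBORESCENCES WITH PERTURBED SIDE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Glover proposed solving integer programs by enumeration over a subproblem made of nested bounds on partial sums and one further linear inequality. This paper shows that such a subproblem is strong enough to make enumeration polynomial once the data are sufficiently perturbed. Take any capacitated arborescence whose $n$ integer variables have ranges bounded by a constant, together with an objective and a fixed number of side constraints. Let the columns of the objective and side constraints be arbitrary vectors of length at most 1, plus independent Gaussian noise of standard deviation $\sigma\le1$. With probability at least $1-1/n$, and for all right-hand sides at once, a single surrogate constraint retains all optimal solutions and leaves only $\exp O(\log n+\sqrt{\log n}/\sigma)$ integer flows. Best-bound branch-and-bound obeys the same bound, which is polynomial for $\sigma\ge1/\sqrt{\log n}$.

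The result holds for every matroid, and for every 0–1 polytope whose edges change a bounded number of coordinates. Among classes of 0–1 polytopes closed under products and faces, this condition is also necessary for a polynomial bound at fixed $\sigma$.

## 1. Introduction

Glover [13] showed how to compute the exact integer range of any variable or partial sum subject to nested bounds and one linear inequality. His purpose was to solve general integer programs by truncated enumeration. In the method that motivated the work [12], the inequality is a *surrogate constraint*, that is, a nonnegative combination of the remaining constraints and a bound on the objective. The success of the strategy depends on how many solutions such a subproblem leaves to be examined.

In the worst case exponentially many remain. We answer the question in the smoothed model of Spielman and Teng [18], for variables of bounded range and a fixed number of side constraints. The nested sets, their capacities and the unperturbed coefficients may be chosen by an adversary. The right-hand sides may even be chosen after the perturbation is known. We also determine how far the structure can be broadened: the governing property is that adjacent extreme points differ in few coordinates.

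The main theorem is stated in §2 and applied to branch-and-bound in §3. Its proof has three parts. If no surrogate constraint is strong, there is a very fractional feasible point (§4). Such a point can be rounded in many ways with small error (§5). After perturbation, many of these roundings cannot lie near a region that all of them miss (§6). The parts are combined in §7, and §8 gives the lower bounds.

## 2. Notation and Problem Statement

Let the sets $S_k$ be distinct nonempty subsets of $\{1,\dots,n\}$, including the singletons, any two of which are disjoint or nested. Put $f_k=\sum_{j\in S_k}x_j$. For integer $L_k,U_k$, the solutions of

$$L_k\le f_k\le U_k\quad\text{for all }k\tag{1}$$

are the flows in a capacitated arborescence [13, §3].

More generally, let $X\subseteq\{0,\dots,u\}^n$ be nonempty and let $P=\operatorname{conv}X$. A *unit cube* is an integer translate of $[0,1]^n$. For $1\le\ell\le n$, we say that $X$ has *edge length at most $\ell$* if, for every unit cube $C$,

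(i) $P\cap C=\operatorname{conv}(X\cap C)$, and

(ii) adjacent vertices of $P\cap C$ differ in at most $\ell$ coordinates.

When $u=1$, this says only that adjacent vertices of $P$ differ in at most $\ell$ coordinates. We will see that (1) gives $\ell\le2$. The problem to be solved is:

I. Maximize $cx$ subject to $x\in X$ and $Ax\ge b$.

Here $A$ has $d-1\ge1$ rows. Let $G$ be the $d\times n$ matrix formed by $c$ and $A$. We call $G$ *$\sigma$-perturbed*, where $0<\sigma\le1$, if it is the sum of a fixed matrix whose columns have Euclidean length at most 1 and a matrix of independent $N(0,\sigma^2)$ entries.

A vector $q\in\mathbb R^d$ is *unsurpassed* if no $x\in X$ has $Gx>q$ in every component. Let $\Sigma$ be the set of nonnegative row vectors $\theta\in\mathbb R^d$ whose entries sum to 1. Let $Y(\theta,q)$ be the set of $x\in X$ that satisfy the surrogate constraint

$$\theta Gx\ge\theta q.\tag{2}$$

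If Problem I has optimal value $v$, then $q=(v,b)$ is unsurpassed, and $Y(\theta,q)$ contains every optimal solution.

**THEOREM 1.** *Let $X\subseteq\{0,\dots,u\}^n$ have edge length at most $\ell$, and let $G$ be $\sigma$-perturbed. Let $0<\epsilon\le1/2$ and $\Lambda=d+\log(n/\epsilon)$. With probability at least $1-\epsilon$, for every unsurpassed $q$ there is a $\theta\in\Sigma$ such that*

$$|Y(\theta,q)|\le K:=\exp\big(C(\Lambda+\sqrt\Lambda/\sigma)\big).$$

*The constant $C$ depends only on $d,\ell,u$. For $u=1$ one may take $C=2^{O(\ell)}d^2$.*

The closest published results concern $X=\{0,1\}^n$. Dyer and Frieze [9] gave an enumeration method for random packing problems with a fixed number of rows. Dey, Dubey and Molinaro [7] proved that best-bound branch-and-bound is polynomial on these problems with good probability. Borst, Dadush, Huiberts and Tiwari [5] treated centered Gaussian data. Borst, Dadush and Mikulincer [6] treated centered logconcave and certain discrete data. A special algorithm for random generalized assignment problems appears in [10].

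These analyses prove that the integrality gap is about $(\log n)^2/n$ for a restricted range of right-hand sides. No such bound holds for arbitrary $X$, since $X$ may offer few cheap exchanges. Our proof does not estimate the gap.

A second line of work, by Beier and Vöcking [4] and Röglin and Vöcking [17], converts pseudopolynomial algorithms into algorithms of polynomial smoothed complexity. It does not bound the size of an enumeration tree. Nor does it reach matroids given by an independence oracle, for which no pseudopolynomial algorithm exists [8].

Theorem 1 places no restriction on the capacities of the inner arcs. Its exponent does depend on the range $u$ of the variables, and we have not removed this dependence. The constants are large and we do not try to reduce them.

## 3. Consequences for Enumeration

**LEMMA 1.** *If (1) is feasible and implies $0\le x_j\le u$ for all $j$, then its integer solutions have edge length at most 2.*

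*Proof.* Adding the bounds of a unit cube to (1) gives another system of the form (1). Its vertices are integral because it is a network flow problem. This proves (i).

Consider the sets whose constraints are tight along an edge. Remove from each of them its tight proper subsets. The remainders are disjoint, and the direction space of the edge consists of the vectors that sum to zero on each remainder. This space is spanned by unit vectors and differences of two unit vectors. Since it has dimension one, (ii) follows. ∎

The independent sets and the bases of a matroid also have edge length at most 2. So do the integer points of a bounded integral generalized polymatroid [11].

By *best-bound branch-and-bound* we mean the following method. Each node carries the linear relaxation of Problem I over $P$, with additional integer bounds. Infeasible nodes are discarded, and an open node of largest value is selected. If its solution is integral, the method stops. Otherwise it branches on any fractional variable or, in an arborescence, on any fractional $f_k$.

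**COROLLARY 1.** *On the event of Theorem 1, for every $b$ and every branching rule, best-bound branch-and-bound solves Problem I after branching at most $2n^2uK$ times.*

*Proof.* The counting argument follows [7]. Let $v$ be the optimal value, or $\min_X cx$ if the problem is infeasible. Then $q=(v,b)$ is unsurpassed. Take $\theta$ from Theorem 1.

The solution $z$ of every branched node has $Gz\ge q$, by the selection rule. It is a convex combination of points of $X$ that satisfy the bounds of the node. This follows from (i), or from the integrality of (1) when we branch on partial sums. One of these points satisfies (2). Nodes of equal depth are disjoint, so at most $K$ of them are branched.

Each branching shortens the range of a variable or partial sum. There are at most $2n$ of these, each of range at most $nu$. Hence branched nodes have depth less than $2n^2u$. ∎

For fixed $d,\ell,u$ and $\sigma\ge1/\sqrt{\log n}$, polynomially many linear programs therefore suffice with probability at least $1-1/n$.

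The same conclusion applies to Glover's problems of maximizing or minimizing a partial sum $f_k$, with his one inequality replaced by a fixed number of perturbed inequalities. For each of the at most $nu+1$ values of $f_k$, fix $f_k$ in (1). Test feasibility by solving Problem I with an independent Gaussian objective, and take a union bound over the values.

## 4. Choice of the Surrogate Constraint

This section and the next are deterministic. Let $h(s)=-s\log s-(1-s)\log(1-s)$, with $h(0)=h(1)=0$. We measure how fractional a point $z$ is by

$$H(z)=\sum_j h(z_j-\lfloor z_j\rfloor).$$

We use the subadditivity of entropy in the following form. If a uniform random element of a finite set $Z$ is determined by the outcomes of events with probabilities $p_i$, then

$$\log|Z|\le\sum_i h(p_i).\tag{3}$$

The *margin* of $q$ is $t(q)=\max_{z\in P}\min_i(Gz-q)_i$. We write $\mathbf 1$ for the vector of ones.

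**THEOREM 2.** *Suppose that the columns of $G$ have length at most $\mu$, that $0<\delta\le1\le\mu$, and that $t(q)\ge3\delta$. Then there are $\theta\in\Sigma$ and $z\in P$ with*

$$Gz\ge q+\delta\mathbf 1,\qquad H(z)\ge\alpha\big(\log|Y(\theta,q)|-\beta\big).$$

*Here $\beta=d\log(3nu\mu/\delta)$. We may take $\alpha=1/2$ if $u=1$, and $\alpha=1/(12(d+1)u)$ in general.*

*Proof.* Choose $z^\circ\in P$ with $Gz^\circ\ge q+3\delta\mathbf 1$.

*The case $u=1$.* We use a point of maximum entropy, in the spirit of [3]. Here $H$ is concave and nonnegative on $P$. Let $z^*$ maximize $H$ over $\{y\in P:Gy\ge q\}$.

The set $E=\{y\in P:H(y)\ge H(z^*)+1\}$ is compact and convex, and $GE$ misses the orthant $q+\mathbb R^d_+$. Hence some $\theta\in\Sigma$ has $\theta Gy<\theta q$ for all $y\in E$. The mean of $Y(\theta,q)$ satisfies (2), so it lies outside $E$. By (3), $\log|Y(\theta,q)|\le H(z^*)+1$. Since $\beta\ge1$, the point $z=(z^*+z^\circ)/2$ has the required properties.

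*The general case.* The first step is akin to the cap arguments of [2]. The set

$$Q=\{\theta\ge0:\theta(Gx-q)\le1\text{ for all }x\in X\}$$

is a $d$-dimensional polytope, bounded because $t(q)>0$. Let $\theta^*$ be its centroid, and let $\theta$ be the multiple of $\theta^*$ in $\Sigma$.

Divide $\mathbb R^d$ into cubes of side $\delta$. One of them contains $Gx$ for all $x$ in a set $Z\subseteq Y(\theta,q)$ with $\log|Z|\ge\log|Y(\theta,q)|-\beta$. Fix $x^0\in Z$.

A nonnegative affine function on a convex body in $\mathbb R^d$ is at most $d+1$ times its value at the centroid. Apply this to $\theta'\mapsto1-\theta'(Gx^0-q)$, whose value at $\theta^*$ is at most 1. We obtain $\theta'(q-Gx^0)\le d$ for all $\theta'\in Q$. It follows that some $z'\in P$ has

$$Gz'\ge q+(q-Gx^0)/d.$$

Indeed, otherwise separation gives a nonzero $\theta'\ge0$ with $\theta'(q-Gx^0)/d>\max_X\theta'(Gx-q)$. The maximum is positive, and scaling it to 1 gives a contradiction.

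Put $\kappa=1/(2(d+1)u)$. For $y\in\operatorname{conv}Z$ define

$$w(y)=\kappa y+\kappa d\,z'+(1-\kappa(d+1))z^\circ\in P.$$

Then $Gw(y)-q\ge\kappa G(y-x^0)+\tfrac32\delta\mathbf 1\ge\delta\mathbf 1$. Let $H^*$ be the largest value of $H(w(y))$. It suffices to prove $\log|Z|\le6H^*/\kappa$.

If two numbers differ by $s\le1/2$, one of them is at distance at least $s/2$ from the integers. Comparing $w(y)$ with $w(x^0)$ therefore gives

$$\sum_j h(\kappa|y_j-x^0_j|/2)\le2H^*\qquad(y\in\operatorname{conv}Z).\tag{4}$$

Since $h(\kappa/2)\ge\kappa\log2$, each $x\in Z$ differs from $x^0$ in at most $2H^*/(\kappa\log2)$ coordinates. A random closed orthant with apex $x^0$ thus contains $x$ with probability at least $e^{-2H^*/\kappa}$. So some such orthant contains a set $Z'\subseteq Z$ with $\log|Z'|\ge\log|Z|-2H^*/\kappa$.

Let $y$ be the mean of $Z'$ and put $p_j=|y_j-x_j^0|$. A uniform $x\in Z'$ is determined by the events $|x_j-x_j^0|\ge i$, for $1\le i\le u$. For each $j$ their probabilities sum to $p_j$. By (3), the concavity of $h$, and (4),

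$$\log|Z'|\le\sum_j u\,h(p_j/u)\le\frac2\kappa\sum_jh(\kappa p_j/2)\le\frac{4H^*}\kappa.\qquad∎$$

## 5. Rounding a Fractional Solution in Many Ways

Glover's rounding theorem rests on an optimal solution having at most two fractional variables. Short edges also have the following quantitative consequence.

**THEOREM 3.** *Let $X$ have edge length at most $\ell$, and let the columns of $G$ have length at most $\mu$. For any $z\in P$ and $\theta\in\Sigma$, at least*

$$e^{H(z)/(2\ell)}(2n+2)^{-6d\ell}$$

*points $x\in X$ satisfy both $\theta Gx\ge\theta Gz$ and $\|Gx-Gz\|\le3d\ell\mu$.*

*Proof.* Restrict to a unit cube containing $z$ and translate, so that $X\subseteq\{0,1\}^n$. The direction space of a face of dimension $g$ is spanned by $g$ of its edges. Hence at most $g\ell$ coordinates vary on that face.

Call a face of $P$ *low* if it has dimension at most $3d$ and contains a point $y$ with $Gy=Gz$. Let $V$ be the set of all vertices of low faces. On each low face, a vertex maximizing $\theta Gx$ has both required properties. Every member of $V$ is within Hamming distance $3d\ell$ of such a vertex. The number of these vertices is therefore at least $|V|/(n+1)^{3d\ell}$. With $\gamma=1/(2\ell)$, it is enough to prove

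$$2|V|\ge e^{\gamma H(z)}(2n+2)^{-3d}.\tag{5}$$

For $y\in[0,1]^n$ put $\pi_y(x)=\prod_{x_j=1}y_j\prod_{x_j=0}(1-y_j)$. Let $r_j=(nz_j+\frac12)/(n+1)$, and define

$$J(y)=-\sum_j\big(y_j\log r_j+(1-y_j)\log(1-r_j)\big),\qquad \Psi(y)=\sum_{x\in V}\Big(\frac{\pi_y(x)}{\pi_r(x)}\Big)^\gamma.$$

The function $J$ is affine, with coefficients of absolute value at most $\log(2n+2)$. It satisfies $J(z)\ge H(z)$, and $\pi_r(x)=e^{-J(x)}$ for $x\in X$. Also $\pi_z(x)\le(1+1/n)^n\pi_r(x)$, so $\Psi(z)\le2|V|$.

Let $y$ minimize $\Psi$ over the points of $P$ with $Gy=Gz$ and $J(y)=J(z)$. Let $F$ be the smallest face containing $y$, and $g$ its dimension. The set $I$ of fractional coordinates of $y$ is the set of coordinates that vary on $F$, so $|I|\le g\ell$. We show that $F$ is low, by a trace argument related to the rounding method of [1].

The terms of $\Psi$ that vanish at $y$ vanish throughout $F$. At least one term does not vanish. Indeed, an extreme point of $\{y'\in F:Gy'=Gz\}$ lies on a face of $F$ of dimension at most $d$, and the vertices of that face belong to $V$.

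Let $\tau_x$ denote the positive terms of $\Psi(y)$. Define $s_x\in\mathbb R^I$ by $s_{xj}=1/y_j$ if $x_j=1$, and $s_{xj}=-1/(1-y_j)$ otherwise. Put $M=\sum_x\tau_xs_xs_x^T$, and let $D$ be its diagonal part, which is positive definite. The second derivative of $\Psi$ at $y$ in a direction $w\in\mathbb R^I$ is

$$\gamma^2w^TMw-\gamma w^TDw.$$

By minimality it is nonnegative for all directions along $F$ that preserve $Gy$ and $J(y)$. These form a space of dimension at least $g-d-1$. So the positive semidefinite matrix $D^{-1/2}MD^{-1/2}$ has at least $g-d-1$ eigenvalues of size at least $1/\gamma$. Its trace is $|I|\le g\ell$. Hence $g-d-1\le g/2$, and $g\le2d+2\le3d$.

Write $y$ as a convex combination of at most $n+1$ vertices of $F$, and let $x\in V$ be one of largest weight. Then

$$\pi_y(x)\ge(n+1)^{-3d\ell},\qquad J(x)\ge H(z)-3d\ell\log(2n+2).$$

This one term gives $\Psi(y)\ge e^{\gamma H(z)}(2n+2)^{-3d}$. Since $\Psi(y)\le\Psi(z)$, (5) follows. ∎

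## 6. Holes in a Perturbed Image

In this section $A$ is a random $m\times n$ matrix with independent columns $a_j$. The set $Y\subseteq\{0,\dots,u\}^n$ is fixed and nonempty, and no structure is assumed of it.

Fix $0<\delta\le\rho$. A point $y\in\mathbb R^m$ is a *hole* if $\|Ax-y\|\ge\delta$ for all $x\in Y$. Let $W(Y)$ be the maximum, over all holes $y$, of the number of $x\in Y$ with $\|Ax-y\|\le\rho$. Call a density *$\lambda$-flat* if it is positive and its logarithm is $\lambda$-Lipschitz.

**THEOREM 4.** *Let $p\ge2$ be an integer, and put*

$$\omega=3(m+1)(u+1)^p,\qquad B=\Big(\frac{4\rho}\delta\Big)^m\Big(\frac{2e^{2\lambda\rho}}{\lambda\delta}\Big)^\omega.$$

(a) *If each $a_j$ has a $\lambda$-flat density, then $\mathbb E\,W(Y)^p\le|Y|B^p$.*

(b) *If each $a_j$ is Gaussian with arbitrary mean and covariance $\sigma^2I$, and $\lambda\sigma\ge4\sqrt{m+\log n}$, then $\mathbb E\,W(Y)^p\le e|Y|B^p$.*

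Thus only about $B|Y|^{1/p}$ points lie near any hole. As in [4] and [16], we resample one column at a time. The reason for the bound is that two parts of $Y$ are rarely at nearly the same distance from a given point, compared with how often the resampled part is the closer one. The next lemma makes this precise. Put $\phi(r)=e^{\lambda r}-1$.

**LEMMA 2.** *Let $\xi\in\mathbb R^m$ have a $\lambda$-flat density. Let $S\subset\mathbb R^m$ be finite and nonempty, let $c_0$ be a constant, and put $T=\omega\log\phi(\operatorname{dist}(\xi,S))-c_0$. If $\eta=(m+1)/\omega\le1/2$, then*

$$\mathbb E\,e^{-|T|}\le3\eta\Pr(T\le0).$$

*Proof.* Take $r>0$ and $0<s\le1$, and define $r'$ by $\phi(r')=s\phi(r)$. Convexity of $\phi$ gives $r'\ge sr$. Also $e^{\lambda r'}\ge se^{\lambda r}$.

For each point $a\in S$, intersect its Voronoi cell with the ball of radius $r$ about $a$. Contract this set toward $a$ by the factor $r'/r$, as in Kneser's treatment of parallel sets [15]. The image stays in the same cell and lies within $r'$ of $a$. Volume is multiplied by at least $s^m$. No point moves farther than $r-r'$, so the density is multiplied by at least $s$. Summing over the cells,

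$$\Pr(\operatorname{dist}(\xi,S)\le r')\ge s^{m+1}\Pr(\operatorname{dist}(\xi,S)\le r).$$

For $F(t)=\Pr(T\le t)$ and $t\ge0$, this gives $F(t)\le e^{\eta t}F(0)$ and $F(-t)\ge e^{-\eta t}F(0)$. Therefore

$$\mathbb E\,e^{-|T|}=\int_0^\infty e^{-t}\big(F(t)-F(-t)\big)\,dt\le\frac{2\eta}{1-\eta^2}F(0).\qquad∎$$

*Proof of Theorem 4.* (a) Define

$$N_Y(y)=|\{x\in Y:\|Ax-y\|\le2\rho\}|,\qquad\psi_Y(y)=\phi(\operatorname{dist}(y,AY))^\omega,$$

$$\Phi(Y)=\int_{\mathbb R^m}\big(N_Y(y)\psi_Y(y)\big)^p\,dy.$$

Suppose $|Y|\ge2$. Choose a coordinate $j$ that varies on $Y$, and split $Y$ into the nonempty sets $Y_i=\{x\in Y:x_j=i\}$. Fix all columns except $a_j$. The numbers $\Phi(Y_i)$ are then fixed, since $a_j$ only translates $AY_i$. We claim that

$$\mathbb E_{a_j}\Phi(Y)\le\sum_i\Phi(Y_i).\tag{6}$$

Write $N_i,\psi_i$ for the functions belonging to $Y_i$. Then $N_Y=\sum_iN_i$ and $\psi_Y=\min_i\psi_i$. We ignore the null set on which some $\psi_i$ vanishes. Convexity of the $p$th power, with weights proportional to $1/\psi_i$, gives

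$$(N_Y\psi_Y)^p\le\sum_i(N_i\psi_i)^pg_i,\qquad g_i=\frac{\psi_Y}{\psi_i}\Big(\sum_k\frac{\psi_Y}{\psi_k}\Big)^{p-1}.\tag{7}$$

Fix $i$. Put $T_k=\log(\psi_k/\psi_i)$ and $R=\sum_{k\ne i}e^{-|T_k|}\le u$. Let $\mathcal E$ be the event that $T_k>0$ for all $k\ne i$.

On $\mathcal E$ we have $g_i=(1+R)^{p-1}\le1+(u+1)^{p-1}R$, by convexity on $[0,u]$. Off $\mathcal E$ we have $\psi_Y/\psi_i\le R$. In both cases,

$$g_i\le1_{\mathcal E}+(u+1)^{p-1}R.$$

In the integral of the $i$th term of (7), substitute $y=y'+ia_j$ and fix $y'$. Now $N_i$ and $\psi_i$ do not depend on $a_j$. For $k\ne i$, the value $\psi_k$ is determined by the distance from $y'+(i-k)a_j$ to a fixed finite set. This vector has a $\lambda$-flat density because $|i-k|\ge1$. Lemma 2 gives

$$\mathbb E R\le(u+1)^{-p}\sum_{k\ne i}\Pr(T_k\le0)\le(u+1)^{1-p}\big(1-\Pr(\mathcal E)\big).$$

Hence $\mathbb Eg_i\le1$. Integrating over $y'$ and summing over $i$ proves (6).

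Let $v(r)$ be the volume of a ball of radius $r$. A single point has $\Phi\le v(2\rho)e^{2\lambda\rho\omega p}$. By (6) and induction,

$$\mathbb E\,\Phi(Y)\le|Y|\,v(2\rho)e^{2\lambda\rho\omega p}.$$

On the ball of radius $\delta/2$ about a hole attaining $W(Y)$, we have $N_Y\ge W(Y)$ and $\psi_Y\ge(\lambda\delta/2)^\omega$. So $\Phi(Y)\ge v(\delta/2)W(Y)^p(\lambda\delta/2)^{\omega p}$, which proves (a).

(b) Put $\tau=\lambda\sigma$. Let $\chi(s)=s^2/2$ for $s\le\tau$, and $\chi(s)=\tau s-\tau^2/2$ for $s>\tau$. The density proportional to $\exp(-\chi(\|a-\mathbb Ea_j\|/\sigma))$ is $\lambda$-flat.

For $\|a\|>\tau$ we have $\chi(\|a\|)\ge\tau^2/4+\tau\|a\|/4\ge\log n+\|a\|_1$. Hence

$$\int e^{-\chi(\|a\|)}\,da\le(2\pi)^{m/2}+2^m/n\le(1+1/n)(2\pi)^{m/2}.$$

Since $\chi(s)\le s^2/2$, the Gaussian density of each column is at most $1+1/n$ times this flat density. Replacing all $n$ columns costs a factor of at most $e$, and (a) applies. ∎

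## 7. Proof of Theorem 1

Take $\alpha,\beta$ from Theorem 2 and $\omega,B$ from Theorem 4, with

$$\mu=1+3\sigma\sqrt\Lambda,\qquad\delta=\sigma e^{-4d\ell\Lambda},\qquad\rho=3d\ell\mu,$$

$$\lambda=4\sqrt\Lambda/\sigma,\qquad p=\lceil12\ell/\alpha\rceil,\qquad m=d-1.$$

Let $\Theta$ consist of the points of $\Sigma$ whose entries are multiples of $1/N$, where $N=\lceil dnu\mu/\delta\rceil$. Then $|\Theta|\le(N+1)^d$, and each point of $\Sigma$ is within $\ell_1$-distance $d/N$ of $\Theta$. For $\theta'\in\Theta$, let $\Pi_{\theta'}$ be a $(d-1)\times d$ matrix whose rows are an orthonormal basis of the orthogonal complement of $\theta'$.

### 7.1 Three Events

Each of the following fails with probability at most $\epsilon/3$.

**(E1)** *Every column of $G$ has length at most $\mu$.*

A standard Gaussian vector in $\mathbb R^d$ is longer than $\sqrt d+2\sqrt\Lambda$ with probability at most $e^{-2\Lambda}$. Sum over the $n$ columns.

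**(E2)** *If $w_1,\dots,w_d\in\{0,\pm1\}^n$ are linearly independent and each has at most $\ell$ nonzero entries, then no $\theta\in\Sigma$ has $|\theta Gw_k|\le3\delta$ for all $k$.*

Let $M$ have columns $w_k$. The matrix $M^TM$ has determinant at least 1 and trace at most $d\ell$. So $\|M\nu\|\ge(d\ell)^{-d/2}$ for every unit vector $\nu$.

For each $i$, choose a unit vector $\nu_i$ orthogonal to the rows of $GM$ other than the $i$th, depending only on those rows. If $\theta$ violates (E2), some $\theta_i$ is at least $1/d$. Then row $G_i$ satisfies $|G_iM\nu_i|\le3d^{3/2}\delta$.

Given the other rows, $G_iM\nu_i$ is Gaussian with standard deviation at least $\sigma(d\ell)^{-d/2}$. Summing over $i$ and $M$, the failure probability is at most

$$3d^{5/2}(2n+1)^{d\ell}(d\ell)^{d/2}\,\delta/\sigma\le e^{3d\ell\Lambda}\delta/\sigma\le\epsilon/3.$$

**(E3)** *For every $\theta'\in\Theta$ and every nonempty set of the form $Y=\{x\in X:\theta'Gx\ge c_0\}$, the number $W(Y)$ computed for the matrix $\Pi_{\theta'}G$ satisfies*

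$$W(Y)^p\le6e|\Theta|\,|Y|^3B^p/\epsilon.$$

Condition on $\theta'G$. This fixes the sets $Y$, and there is at most one of each size. The matrix $\Pi_{\theta'}G$ is independent of $\theta'G$ and satisfies the hypothesis of Theorem 4(b). By Markov's inequality, a set of size $s$ violates the bound with probability at most $\epsilon/(6|\Theta|s^2)$. Sum over $s$ and $\theta'$.

Assume from now on that (E1)–(E3) hold, and let $q$ be unsurpassed.

### 7.2 Small Margin

Suppose $t(q)<3\delta$. By the minimax theorem, some $\theta\in\Sigma$ has $\max_X\theta(Gx-q)=t(q)$. Perturb the objective $\theta G$ so that it takes distinct values on $X$ and all strict comparisons are preserved. Let $x^*$ be its maximizer.

For any other $x\in X$, the segment from $x$ to $x^*$ starts in some unit cube $C$. Then $x$ is a nonoptimal vertex of $P\cap C$, and so has a better neighbor there. Repeating, we join each $x\in Y(\theta,q)$ to $x^*$ within $Y(\theta,q)$.

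Each step $w$ of such a path lies in $\{0,\pm1\}^n$, has at most $\ell$ nonzero entries, and satisfies $0\le\theta Gw<3\delta$. By (E2) the steps span a space of dimension at most $d-1$. Hence $|Y(\theta,q)|\le(u+1)^{d-1}\le K$.

### 7.3 Large Margin

Suppose $t(q)\ge3\delta$. Take $\theta$ and $z$ from Theorem 2, and put $s=|Y(\theta,q)|$. Choose $\theta'\in\Theta$ within $\ell_1$-distance $d/N$ of $\theta$. Write $\Pi=\Pi_{\theta'}$ and

$$Y=\{x\in X:\theta'Gx\ge\theta'Gz\}.$$

For $x\in Y$ we have $\theta Gx\ge\theta Gz-(d/N)nu\mu\ge\theta q$. Thus $|Y|\le s$.

The point $\Pi Gz$ is a hole for $Y$. To see this, write for $x\in Y$

$$G(x-z)=r\,\theta'^{\,T}+\Pi^T\Pi G(x-z),\qquad r\ge0.$$

If $\|\Pi G(x-z)\|<\delta$, then $Gx>Gz-\delta\mathbf 1\ge q$, because $\theta'\ge0$. This contradicts the assumption that $q$ is unsurpassed.

Theorem 3, applied to $z$ and $\theta'$, places many points of $Y$ within $\rho$ of this hole. Since $2n+2\le e^\Lambda$,

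$$\log W(Y)\ge\frac\alpha{2\ell}(\log s-\beta)-6d\ell\Lambda.$$

On the other hand, $3/p\le\alpha/(4\ell)$, so (E3) gives

$$\log W(Y)\le\frac\alpha{4\ell}\log s+\log B+\log(6e|\Theta|/\epsilon).$$

Consequently

$$\log s\le\frac{4\ell}\alpha\Big(\beta+6d\ell\Lambda+\log B+\log(6e|\Theta|/\epsilon)\Big).\tag{8}$$

Put $\Delta=\Lambda+\sqrt\Lambda/\sigma$. Since $\log(1/\sigma)\le\Delta$, each of $\beta$, $\log(6e|\Theta|/\epsilon)$ and $m\log(4\rho/\delta)$ is $O(d^2\ell\Delta+d\log u)$. The remaining part of $\log B$ is

$$\omega\big(2\lambda\rho+\log(2/(\lambda\delta))\big)\le76\,\omega d\ell\Delta,\qquad\omega=3d(u+1)^p.$$

So (8) is at most $C\Delta$, with $C$ depending only on $d,\ell,u$. For $u=1$ we have $\alpha=1/2$ and $p=24\ell$, which gives $C=2^{O(\ell)}d^2$. ∎

## 8. An Example and the Limits of the Method

We adapt Jeroslow's example [14]. Take $N$ blocks of $\ell$ binary variables, so that $n=N\ell$. Let $X$ require each block to equal either a fixed vector $w\in\{0,1\}^\ell$ or its complement. Write $y_i=1$ when block $i$ equals the complement.

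Take $d=2$, and give the $j$th variable of each block the mean column $(1-2w_j)(1,-1)^T/\sqrt2$. Let $r$ be an integer with $1\le r<N$. After scaling and dropping constants, a suitable $b$ turns Problem I into

$$\text{Maximize }\sum_ic_iy_i\quad\text{subject to}\quad\sum_ia_iy_i\le r+\tfrac12,\qquad y\in\{0,1\}^N.$$

The $c_i$ and $a_i$ are Gaussian with mean 1 and variance $2\sigma^2/\ell$.

**THEOREM 5.** *If $\ell\ge400r^2\sigma^2\log(4N^2)$, then with probability at least $1-1/N$ every branch-and-bound tree for this problem that branches on variables has at least $\binom Nr$ leaves.*

*Proof.* By the Gaussian tail bound, with the stated probability all $c_i$ and $a_i$ are within $1/(10r)$ of 1. A feasible integer point then has at most $r$ ones, so the optimal value is at most $r+1/10$.

Let $y$ have exactly $r$ ones, and consider the leaf containing it. Suppose that a block outside the support of $y$ is free at that leaf. Raising its variable to $1/4$ gives a point of weight at most $r+3/8$ and value at least $r+1/8$. The leaf could then not be closed. So the leaf fixes all these blocks at zero, and different $y$ lie in different leaves. ∎

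First take $\ell=1$, and suppose $n^{-1/2}\le\sigma\le1/(20\sqrt{\log(4n^2)})$. The largest admissible $r$ satisfies $1\le r\le\sqrt n$, and gives

$$\binom nr\ge n^{r/2}=\exp\Omega(\sqrt{\log n}/\sigma).$$

In this range the dependence on $\sigma$ in Corollary 1, and hence in Theorem 1, is best possible up to the constant in the exponent.

Next fix $\sigma$ and let $\ell$ grow. Call a class of 0–1 sets *closed* if it is preserved by Cartesian products, and by passing to the vertices of a face and deleting constant coordinates.

**COROLLARY 2.** *Fix $0<\sigma\le1$ and a closed class of 0–1 sets. Let $G$ be $\sigma$-perturbed, and consider best-bound branch-and-bound with branching on variables.*

(a) *Suppose edge lengths in the class are bounded. Then for each fixed $d$ and each member of the class, with probability at least $1-1/n$, the tree has size $n^{O(1)}$ for all $b$.*

(b) *Suppose they are unbounded. Then for infinitely many $n$ there are a member of the class and a mean matrix with $d=2$ for which, with probability tending to 1, some $b$ forces $2^{\Omega(n^{1/4})}$ nodes.*

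*Proof.* Part (a) is Corollary 1. In case (b), the class contains a pair of complementary vectors of length $\ell$ for arbitrarily large $\ell$, together with all its powers. Take $r=\lfloor\ell^{1/3}\rfloor$ and $N=2r$. For large $\ell$, Theorem 5 applies and gives at least $2^r$ leaves, while $n=O(r^4)$. ∎

Case (b) already occurs with two arborescences. Impose $x_1+x_2=1,\ x_3+x_4=1,\dots$ in one, and $x_2+x_3=1,\ x_4+x_5=1,\dots$ in the other. Their common solutions form a block of the example, of any desired length. Thus, for 0–1 variables and fixed $\sigma$ and $d$, enumeration is polynomial with high probability over every single arborescence, and this fails over the intersection of two.
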